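# Best-case uniform convergence rates for kernel averages under fixed design and polynomial strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a kernel average on the grid $t/T$ can converge uniformly when the data form a strongly mixing, possibly nonstationary, triangular array. Let the mixing coefficients satisfy $\alpha(l)\le Al^{-\beta}$, let the first moments be bounded, let the kernel be Lipschitz with compact support, and let $Th$ and $1/h$ grow at least polynomially. If linear combinations of neighbouring observations are asymptotically free of atoms, then for every such array the uniform error is at least of order

$$(Th)^{-r}\sqrt{\ln T/(Th)},\qquad r=\lfloor(4A)^{1/\beta}\rfloor,$$

with probability tending to one. For sufficiently smooth kernels, an array in the class attains this order. If we assume only that no observation has an asymptotic atom of mass above $1-p$, the best exponent $r$ is still finite. For smooth kernels it is asymptotic to $(1+1/\beta)((1+\beta)A/p)^{1/\beta}$ as $p\to0$. We apply the results to local linear trend estimation.

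## 1 Introduction

Uniform error bounds for kernel averages underlie much of nonparametric time series analysis. For strongly mixing data with a random design, Hansen (2008) obtained the rate $a_T=\sqrt{\ln T/(Th)}$ under stationarity, and Kristensen (2009) allowed heterogeneity and dependence on a parameter. Matsuoka and Torrent (2026) carried these results over to the deterministic grid $t/T$. Assuming $\alpha(l)\le Al^{-\beta}$ together with moment and bandwidth conditions, they state an $O_p(a_T)$ bound for parameter-free data and, under stronger conditions, an $o_{a.s.}(a_T)$ bound.

The order $a_T$ is known to be exact in regular models. This follows from extreme value theory in the tradition of Bickel and Rosenblatt (1973); see Wu and Zhao (2007) for trends with dependent errors and Stone (1982) for the minimax counterpart. Such results require the long-run variance to be positive. On a grid this is a real restriction, because neighbouring observations receive almost equal weights and their errors can cancel. Antipersistent errors already give faster rates (Robinson, 1997; Beran and Feng, 2002). For a smooth kernel, each differencing of the errors gains a factor $1/(Th)$, which is also the principle behind sigma-delta quantization (Daubechies and DeVore, 2003). It is therefore natural to ask by how much any array satisfying the mixing assumption can beat $a_T$.

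The closest earlier work concerns stationary sequences. Under weak conditions, bounded variances of the partial sums force the sequence to be a first difference (Leonov, 1961; Bradley, 2007, Theorem 8.6). Bradley (1981, 1994) studied the growth of the sums in the opposite case. Janson (2015) noted that a degenerate $m$-dependent sequence is the difference of an $(m-1)$-dependent one, so that the operation can be repeated at most $m$ times. For Gaussian sequences, mixing limits the order of the zeros of the spectral density (Helson and Sarason, 1967; Ibragimov and Rozanov, 1978). A heterogeneous array has no spectral density, however. Its cancellations may be only approximate, and their order may change with both time and sample size.

This paper finds the best-case uniform rate for such arrays, including its logarithmic factor. We assume polynomial mixing, bounded first moments and bandwidths of polynomial order. Under a no-atom condition, we show that an array can gain at most one factor $1/(Th)$ for each lag at which its mixing coefficient approaches the maximal value $1/4$. Hence the best exponent for smooth kernels is $\lfloor(4A)^{1/\beta}\rfloor$. It is governed by the constant $A$, which does not affect the rates in the upper bounds above. In particular, no such array improves on $a_T$ when $A<1/4$. For nondegenerate data with atoms, we show that the exponent remains finite and find its asymptotic size. We know of no earlier uniform lower bound that applies to every nondegenerate array of a mixing class.

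Section 2 states the lower bounds and the examples that match them. Section 3 treats the local linear estimator, and Section 4 concludes. The proofs are in Appendix A and use two lemmas from Appendix B.

## 2 Lower bounds for kernel averages

Let $\{\epsilon_{i,T}:1\le i\le T,\ T\ge1\}$ be a triangular array of real random variables. For a fixed integer $j\ge0$, consider

$$\hat\Psi(x)=\frac1{Th}\sum_{i=1}^T\epsilon_{i,T}\,K\Big(\frac{i/T-x}{h}\Big)\Big(\frac{i/T-x}{h}\Big)^j,\qquad x\in[0,1].\tag{1}$$

If the data depend on a parameter, our lower bounds can be applied at any one of its values, so we omit it. The mixing coefficients are

$$\alpha_T(l)=\sup_t\,\sup\big\{|P(B\cap B')-P(B)P(B')|:\ B\in\sigma(\epsilon_{i,T}:i\le t),\ B'\in\sigma(\epsilon_{i,T}:i\ge t+l)\big\}.$$

They never exceed $1/4$. We write $\bar\alpha(l)=\limsup_{T\to\infty}\alpha_T(l)$, and $Q(Z;\delta)=\sup_yP(|Z-y|\le\delta)$ for the concentration function of $Z$. Fix a closed interval $J\subset(0,1)$ of positive length. We use the following assumptions.

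**A.1** [Strong Mixing] There are $A,\beta>0$ such that $\alpha_T(l)\le Al^{-\beta}$ for all $l,T\ge1$.

**A.2** [Kernel and Bandwidth] The kernel $K$ is Lipschitz, vanishes outside $[-1,1]$, and is not identically zero. For some $\kappa_0>0$ and all large $T$, $T^{-1+\kappa_0}\le h\le T^{-\kappa_0}$.

**A.3** [First Moments] $\sup_{i,T}E|\epsilon_{i,T}|\le\bar C$ for some $0<\bar C<\infty$.

**A.4** [No Atoms] For every $d\ge0$ and every nonzero integer vector $(\nu_0,\dots,\nu_d)$,

$$\lim_{\delta\downarrow0}\ \limsup_{T\to\infty}\ \max_{i/T\in J}\ Q\Big(\sum_{v=0}^d\nu_v\epsilon_{i+v,T};\delta\Big)=0 .$$

**A.5** [Nondegeneracy] For some $p\in(0,1/3]$,

$$\lim_{\delta\downarrow0}\ \limsup_{T\to\infty}\ \max_{i/T\in J}\ Q(\epsilon_{i,T};\delta)\le1-p .$$

Assumptions A.1 and A.3 are weaker than their counterparts in Matsuoka and Torrent (2026), who take $\beta>2$ and moments of order $s>2$. Any compact support can be reduced to the one in A.2 by rescaling $h$.

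A lower bound must exclude deterministic data, and A.4 and A.5 are alternative ways of doing so. Assumption A.4 holds if the conditional densities of $\epsilon_{i,T}$ given the past are uniformly bounded, as they are for an autoregression with a bounded innovation density. It also holds for a stationary sequence whose finite-dimensional laws have densities. Assumption A.5 holds for some $p$ if the variances are bounded away from zero and the moments of some order $s>2$ are bounded. This follows from the inequality

$$\operatorname{Var}Z\le\delta^2+\|Z-y\|_s^2\,P(|Z-y|>\delta)^{1-2/s},$$

in which only bounded $y$ need be considered.

Let $r\ge0$ be an integer. We say that **the lower bound of order $r$ holds** if there are $c,\kappa>0$ such that, for all large $T$,

$$\sup_{\psi}\,P\Big(\max_{u\in\mathbb Z:\ u/T\in J}\big|\hat\Psi(u/T)-\psi(u/T)\big|\le c\,(Th)^{-r}a_T\Big)\le T^{-\kappa}.\tag{2}$$

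The supremum is over all nonrandom functions $\psi$, and so includes $\psi=E\hat\Psi$. The constants may depend on the array. Only interior design points enter (2), so the bound is not a boundary effect.

We call $K$ *$r$-smooth* if $r\le1$, or if $K$ has a Lipschitz derivative of order $r-1$ on $\mathbb R$. The Epanechnikov, biweight and triweight kernels are 1-, 2- and 3-smooth, respectively. The backward difference operator is denoted by $\nabla$.

### 2.1 Data without atoms

**Theorem 1.** *Assume A.2, and let $r^*=\lfloor(4A)^{1/\beta}\rfloor$.*

*(i) Let the array satisfy A.1, A.3 and A.4. If $\bar\alpha(r+1)<1/4$, then the lower bound of order $r$ holds. In particular, the lower bound of order $r^*$ always holds.*

*(ii) If $K$ is $r^*$-smooth, there is a bounded, zero-mean array satisfying A.1, A.3 and A.4 for which*

$$\sup_{x\in[0,1]}|\hat\Psi(x)|=O_{a.s.}\big((Th)^{-r^*}a_T\big).$$

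The value $1/4$ arises as follows. Suppose that $\epsilon_t=\nabla^kS_t$, where $S_t$ stays bounded in probability. Summing from the left recovers $S_t$ from the observations up to time $t$. Summing from the right recovers it from the observations from time $t+k$ on. The event that $S_t$ exceeds its median then belongs to both σ-fields, and if it has probability $1/2$, it forces $\alpha(k)=1/4$. For $k=1$ and stationary data, this double measurability is the device used by Bradley (2007) and Janson (2015). Most of our proof consists in showing that any improvement on $(Th)^{-(k-1)}a_T$, however slight, produces a structure of this kind somewhere in the array.

The case $r=0$ shows that the conclusion $o_{a.s.}(a_T)$ in Theorem 2 of Matsuoka and Torrent (2026) cannot hold as stated. For independent data this is clear from the classical theory. By Theorem 1, under A.1–A.4 it fails for every array with $\bar\alpha(1)<1/4$.

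For an $r^*$-smooth kernel, every rate between $(Th)^{-r^*}a_T$ and $a_T$ occurs in the class. Take the array of part (ii), which is $r^*$-dependent, and add $\delta_T\xi_i'$. Here $(Th)^{-r^*}\le\delta_T\le1$, and the $\xi'_i$ are i.i.d. uniform on $[-1,1]$ and independent of the array. The uniform error is then of exact order $\delta_Ta_T$. The upper bound follows by applying (13) below to each summand. For the lower bound, condition on the first array and apply (2) with $r=0$ to the $\xi'_i$.

Two features of (1) matter here. The first is the grid. With i.i.d. uniform design points independent of the data, the conditional variance given the data has expectation at least of order $1/(Th)$, so no power of $Th$ can be gained in mean square. The second is the sliding window. Take $\epsilon_{i,T}=\nabla\xi_{i,T}$, where the $\xi_{i,T}$ are independent and uniform on $[-1,1]$, except that they vanish at the multiples of an integer $b_T\to\infty$. Assumption A.4 holds, and so does the lower bound of order 1. Yet the averages over the fixed bins $(qb_T,(q+1)b_T]$ are identically zero. Theorem 1 thus does not extend to arbitrary linear smoothers.

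### 2.2 Data with atoms

Under A.5 alone, the cancellation can be confined to rare episodes, which contribute little to the mixing coefficients. Higher orders then become possible, but only up to a finite limit. For $y>0$, let $r(y)$ be the largest integer $r\ge0$ such that

$$y\Big(1-\frac{l}{r+1}\Big)\le Al^{-\beta}\qquad\text{for all }1\le l\le r.\tag{3}$$

**Theorem 2.** *Assume A.2, and let $p\in(0,1/3]$. Put $r_1=r(p(1-p))$ and $r_2=r(p/(1-p))$.*

*(i) For every array satisfying A.1, A.3 and A.5, the lower bound of order $r_1$ holds.*

*(ii) If $K$ is $r_2$-smooth, there is a bounded, zero-mean array satisfying A.1, A.3 and A.5 for which $\sup_{x\in[0,1]}|\hat\Psi(x)|=O_{a.s.}((Th)^{-r_2}a_T)$.*

*(iii) Both exponents are finite. For fixed $A$ and $\beta$, as $p\to0$,*

$$r_1\sim r_2\sim\Big(1+\frac1\beta\Big)\Big(\frac{(1+\beta)A}{p}\Big)^{1/\beta}.$$

Consequently, under A.2 and the mixing and moment assumptions of Matsuoka and Torrent (2026), no array with variances bounded away from zero yields uniform convergence faster than every power of $Th$, however smooth the kernel.

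## 3 Application to local linear trend estimation

Consider the model $Y_{t,T}=g(t/T)+\epsilon_{t,T}$, and let $K$ be nonnegative and symmetric. The local linear estimator $\hat g(x)$ is the intercept in the least squares regression of $Y_{t,T}$ on $(1,(t/T-x)/h)$ with weights $K((t/T-x)/h)$. Theorem 1 gives the fastest rate that this estimator can reach when both the error array and the bandwidth are chosen as favourably as possible.

**Theorem 3.** *Let $K$ be as above, let $r=\lfloor(4A)^{1/\beta}\rfloor$, and define*

$$\rho_T^*=\Big(\frac{\ln T}{T^{2r+1}}\Big)^{2/(2r+5)}.$$

*(i) Assume A.1–A.4. If a positive sequence $\rho_T$ satisfies $\sup_{x\in J}|\hat g(x)-g(x)|=O_p(\rho_T)$ for every $g\in C^2[0,1]$, then $\liminf_T\rho_T/\rho_T^*>0$.*

*(ii) Let $K$ be an $r$-smooth kernel as in A.2, let $h=(\rho_T^*)^{1/2}$, and let the errors be the array of Theorem 1(ii). Then $\sup_{x\in J}|\hat g(x)-g(x)|=O_{a.s.}(\rho_T^*)$ for every $g\in C^2[0,1]$.*

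When $A<1/4$, the rate $\rho_T^*$ is Stone's $(\ln T/T)^{2/5}$. Part (i) then says that no single error array in the class allows the local linear estimator to do better. For $1/4\le A<2^\beta/4$, the best rate jumps to $(\ln T/T^3)^{2/7}$, and the Epanechnikov kernel attains it.

## 4 Conclusion

On an equally spaced grid, a mixing assumption limits how small a kernel average can be. Under A.1–A.4 and for smooth kernels, the fastest uniform rate is exactly $(Th)^{-\lfloor(4A)^{1/\beta}\rfloor}\sqrt{\ln T/(Th)}$. Differenced independent noise attains it, so heterogeneity and infinite-range dependence bring no further gain. For data with atoms we have found the best exponent to first order as $p\to0$. Its exact value when $r_1\ne r_2$ remains open, as does the case of bandwidths outside the range in A.2.

## Appendix A: Proofs

We write $n=Th$, $N=\lfloor n\rfloor$ and $W(y)=K(y)y^j$, so that

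$$\hat\Psi(u/T)=n^{-1}\sum_i\epsilon_{i,T}W((i-u)/n).$$

The letter $C$ denotes positive constants that depend only on $A,\beta,K,j,\kappa_0,\bar C,J$ and $r$. We drop the index $T$ when convenient. The σ-fields generated by the observations up to time $t$ and from time $t$ on are $\mathcal F_{\le t}$ and $\mathcal F_{\ge t}$.

We use the following covariance inequality (Ibragimov and Linnik, 1971, Section 17.2). If $Z$ and $Z'$ are complex variables of modulus at most one, measurable with respect to $\mathcal F_{\le t}$ and $\mathcal F_{\ge t+l}$ respectively, then $|EZZ'-EZ\,EZ'|\le16\alpha_T(l)$.

Both lower bounds follow from the next result, which needs neither A.4 nor A.5.

**Proposition 1.** *Assume A.1–A.3, and suppose that the lower bound of order $r$ fails. Put $k=r+1$. For every $\eta\in(0,1)$ there are $\theta\in(0,\eta)$, real random variables $X_v$ and complex random variables $U_v$, $v\ge0$, with the following properties.*

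*(a) Along a subsequence, $(\epsilon_{z_T+v,T})_{v\ge0}$ converges to $(X_v)_{v\ge0}$ in finite-dimensional distributions, for some integers $z_T$ with $z_T/T\in J$.*

*(b) $|U_v|=|U_0|$ for all $v$, and $P(U_0=0)\le\eta$.*

*(c) If $1\le l\le k$, $v\ge0$ and $B\in\sigma(U_v,\dots,U_{v+k-l})$, then $P(B)(1-P(B))\le\bar\alpha(l)$.*

*(d) There are constants $\gamma_v$ of modulus one such that, almost surely on $\{U_0\neq0\}$,*

$$\prod_{l=0}^kU_{v-l}^{(-1)^l\binom kl}=\gamma_v\,e^{\mathrm i\theta X_v},\qquad v\ge k .$$

**Proof of Proposition 1.**

*Step 1: a window on which the error is small with high probability.* Put $\kappa=\kappa_0\min\{1,\beta\}/3$. A *window* is a set of integers $\{u:|u-u_0|\le3n\}$, with integer centre $u_0$, all of whose elements satisfy $u/T\in J$. The averages indexed by a window involve only observations with $|i-u_0|\le4n$. For large $T$, choose $D\ge T^{\kappa_0}/C$ windows, ordered from left to right, whose centres are at least $9n$ apart.

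Given $c$ and $\psi$, let $B_q$ be the event that $|\hat\Psi(u/T)-\psi(u/T)|\le cn^{-r}a_T$ throughout the $q$th window. If $P(B_q)<1-T^{-\kappa}$ for every $q$, then A.1 gives

$$P(B_1\cap\dots\cap B_q)\le(1-T^{-\kappa})P(B_1\cap\dots\cap B_{q-1})+An^{-\beta}.$$

Hence the probability in (2) is at most $\exp(-DT^{-\kappa})+An^{-\beta}T^{\kappa}$. This is below $T^{-\kappa}$ once $T$ exceeds a threshold that does not depend on $c$ or $\psi$.

Since (2) fails for every $c>0$, we obtain a subsequence of sample sizes and, along it, numbers $c_T\to0$, functions $\psi$, windows and events $\Omega_T$ such that

$$P(\Omega_T^c)\le T^{-\kappa},\qquad |\hat\Psi(u/T)-\psi(u/T)|\le c_Tn^{-r}a_T\ \text{ on }\Omega_T\text{ throughout the window}.\tag{4}$$

By enlarging $c_T$, we may assume that $c_T\ln T\to\infty$. From now on $T$ is large and belongs to this subsequence. We shift the time index so that the window is centred at $0$. In the new indexing, we write $\hat\Psi_u$ and $\psi_u$ for the two quantities compared in (4).

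*Step 2: summing $k$ times from the left and from the right.* As in the theory of rigidity (Ghosh and Peres, 2017; Lachièze-Rey, 2024), we use weights that coincide with a polynomial on a central region. Let $\lambda_l(u)$, $0\le l\le r$, be given by Lemma 1, and put

$$w_l(i)=\frac1n\sum_{|u|\le3n}\lambda_l(u)W\Big(\frac{i-u}{n}\Big),\qquad R_l=\sum_iw_l(i)\epsilon_i=\sum_{|u|\le3n}\lambda_l(u)\hat\Psi_u,\qquad \bar R_l=\sum_{|u|\le3n}\lambda_l(u)\psi_u .$$

By (4), $n^r|R_l-\bar R_l|\le Cc_T\sqrt{n\ln T}$ on $\Omega_T$.

Let $\Pi(y)=(y+1)\cdots(y+r)/r!$, with $\Pi=1$ if $r=0$. Expand

$$\Pi(t-i)=n^r\sum_{l=0}^rf_l(t)(i/n)^l .$$

Each $f_l$ is a polynomial of degree at most $r$, with $|f_l|\le C$ and $|f_l'|\le C/n$ on $[0,N]$. For $0\le t\le N$, put $\omega_t(i)=n^r\sum_lf_l(t)w_l(i)$. By Lemma 1, $\omega_t(i)=\Pi(t-i)$ for $|i|\le2n$. In particular, $\omega_t(i)=0$ for $t<i<t+k$. Define

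$$S_t=\sum_{i\le t}\omega_t(i)\epsilon_i,\qquad S'_t=n^r\sum_lf_l(t)\bar R_l-\sum_{i\ge t+k}\omega_t(i)\epsilon_i ,$$

so that $G_t:=S_t-S_t'=n^r\sum_lf_l(t)(R_l-\bar R_l)$. These variables have three properties.

- **(P1)** $S_t$ is $\mathcal F_{\le t}$-measurable and $S_t'$ is $\mathcal F_{\ge t+k}$-measurable. Moreover, $\nabla^kS_t=\epsilon_t$ for $k\le t\le N$.
- **(P2)** On $\Omega_T$, $|G_t|\le H$ and $|G_t-G_{t'}|\le H|t-t'|/N$, where $H=Cc_T\sqrt{n\ln T}$.
- **(P3)** Let $0\le a\le t\le N$ and $1\le\ell\le N$. Deleting from $S_a$ the terms with $i>t-\ell$ changes it by at most $\bar C\ell^k$ in $L^1$.

For the identity in (P1), the terms of $S_t$ with $i<0$ form a polynomial in $t$ of degree at most $r$. The remaining terms form the $k$-fold partial sum of $\epsilon_0,\epsilon_1,\dots$, because $\sum_{y\ge0}\Pi(y)z^y=(1-z)^{-k}$. Property (P2) follows from the bounds on $f_l$. In (P3), at most $\ell$ terms are deleted, and their coefficients satisfy $0\le\Pi(a-i)\le(a-i+1)^r\le\ell^r$.

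*Step 3: removing the logarithm.* Let $M=\lceil c_T\ln T\rceil$, let $L$ be the largest power of two not exceeding $N/M$, and put $\tau=H/M+n^{1/4}$. We have $H/M\le C\sqrt{n/\ln T}$ and $L\ge n/(Cc_T\ln T)$. Together with (P2), this gives

$$\tau\to\infty,\qquad\tau^2/L\to0,\qquad|G_t-G_{t'}|\le\tau|t-t'|/L\ \text{ on }\Omega_T.\tag{5}$$

We claim that there are an interval $[a_0,b_0]\subset[0,N]$ of length $L$ and a nonrandom $y$ such that

$$P\big(|S_{b_0}-S_{a_0}-y|\le11\tau\big)\to1.\tag{6}$$

Take $\ell=\lceil n^{1/(8k)}\rceil$ in (P3). Outside an event of probability at most $Cn^{-1/8}$, the variable $S_t$ is then within $n^{1/4}$ of an $\mathcal F_{\le t-\ell}$-measurable variable. By A.1, there is therefore $\kappa'\in(0,\kappa]$ such that

$$P\big(S_t+Z\ge y+y'-2n^{1/4}\big)\ge P(S_t\ge y)P(Z\ge y')-CT^{-\kappa'}\tag{7}$$

for all real $y,y'$ and every $\mathcal F_{\ge t}$-measurable $Z$.

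For $1\le v\le M$, let $Z_v=S'_{vL}-S'_{(v-1)L}$, which is $\mathcal F_{\ge(v-1)L}$-measurable. On $\Omega_T$ it differs from $S_{vL}-S_{(v-1)L}$ by at most $H/M$. Choose quantiles $y_v^-\le y_v^+$ with

$$P(Z_v\le y_v^-)\ge c_T,\qquad P(Z_v\ge y_v^+)\ge c_T,\qquad P(y_v^-\le Z_v\le y_v^+)\ge1-2c_T .$$

Let $y_0$ and $y_0'$ be medians of $S_0$ and $-S'_{ML}$. Induction on $v$, using (7), gives

$$P\Big(S_{vL}\ge y_0+\sum_{u=1}^vy_u^+-2v\tau\Big)\ge\tfrac12c_T^v-CvT^{-\kappa'}.$$

One more application of (7), with $Z=-S'_{ML}$, yields

$$P\Big(G_{ML}\ge y_0+y_0'+\sum_{v=1}^My_v^+-2(M+1)\tau\Big)\ge\tfrac14c_T^M-C(M+1)T^{-\kappa'}.$$

Since $M\ln(1/c_T)\le2c_T\ln(1/c_T)\ln T=o(\ln T)$, the right side exceeds $P(\Omega_T^c)$. The event on the left therefore meets $\Omega_T$, where $|G_{ML}|\le H\le M\tau$. Hence $y_0+y_0'+\sum_vy_v^+\le5M\tau$.

The same argument for the lower tails gives $y_0+y_0'+\sum_vy_v^-\ge-5M\tau$. Thus $y_v^+-y_v^-\le10\tau$ for some $v$, and (6) holds for $[a_0,b_0]=[(v-1)L,vL]$.

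*Step 4: from fluctuations $o(\sqrt L)$ to bounded fluctuations.* This step is an analogue, for characteristic functions, of the dyadic arguments for linear growth of variances (see Bradley, 1981). For an interval $[a,b]\subset[0,N]$ with integer endpoints, put

$$\Phi_\theta[a,b]=\big|Ee^{\mathrm i\theta(S_b-S_a)}\big|.$$

Let $2\mu=\min\{1/2,\beta/(2k),\kappa\}$. For $1/N\le\theta\le1$ and $a\le t\le b$, we have

$$\big|\Phi_\theta[a,b]-\Phi_\theta[a,t]\,\Phi_\theta[t,b]\big|\le C\theta^{2\mu}+2\theta\tau(b-t)/L.\tag{8}$$

To prove this, first replace $S_b-S_t$ by $S_b'-S_t'$ in both terms. By (4) and (5), this costs at most $2\theta\tau(b-t)/L+4T^{-\kappa}$, and $T^{-\kappa}\le\theta^\kappa$. Next apply (P3) to $S_a$ and $S_t$ with $\ell=\lceil\theta^{-1/(2k)}\rceil$. This costs at most $4\bar C\theta\ell^k\le C\theta^{1/2}$. The two resulting increments are measurable with respect to $\mathcal F_{\le t-\ell}$ and $\mathcal F_{\ge t}$, so the covariance inequality contributes at most $16A\theta^{\beta/(2k)}$.

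We need two rules for changing scale. The first doubles the frequency. After centring so that the characteristic function at $\theta$ is nonnegative, the inequality $1-\cos2x\le4(1-\cos x)$ gives

$$1-\Phi_{2\theta}[a,b]\le4\big(1-\Phi_\theta[a,b]\big).\tag{9}$$

The second shortens the interval. Cut $[a,b]$ into $B$ equal parts with integer endpoints, and let

$$y=1-\Phi_\theta[a,b]+CB\theta^{2\mu}+2\theta\tau(b-a)/L .$$

By iterating (8), the product of $\Phi_\theta$ over the parts is at least $1-y$. If $y\le1/2$, some part $I$ therefore satisfies

$$1-\Phi_\theta(I)\le1-(1-y)^{1/B}\le(y+y^2)/B.\tag{10}$$

By (5), we can choose integers $m_0\to\infty$ with $\varepsilon_T:=\tau2^{-m_0}\to0$ and $4^{m_0}/L\to0$. For $1\le m\le m_0$, put

$$\theta_m=2^{-m},\qquad x_m=2^{-\lceil\mu m\rceil},\qquad L_m=4^{m-m_0}x_mL .$$

Each $L_m$ is a power of two and an integer, and $\theta_m\ge1/N$. We construct intervals $I_m$ of length $L_m$ such that

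$$\chi_m:=\frac{1-\Phi_{\theta_m}(I_m)}{x_m}\le1,\qquad m_*\le m\le m_0,\tag{11}$$

where $m_*$ does not depend on $T$.

To start, cut $[a_0,b_0]$ into $B=1/x_{m_0}$ parts and take $\theta=\theta_{m_0}$. By (6), $\Phi_\theta[a_0,b_0]\to1$. Also $B\theta^{2\mu}\le2^{1-\mu m_0}\to0$ and $\theta\tau=\varepsilon_T\to0$. Thus $y\to0$, and (10) provides $I_{m_0}$ with $\chi_{m_0}\to0$.

Suppose that $I_{m+1}$ has been found, with $\chi_{m+1}\le1$. Cut it into $B=L_{m+1}/L_m=4x_{m+1}/x_m\in\{2,4\}$ parts, and take $\theta=\theta_m$. By (9) and the definitions,

$$1-\Phi_{\theta_m}(I_{m+1})\le Bx_m\chi_{m+1},\qquad\theta_m^{2\mu}\le2^{1-\mu m}x_m,\qquad\theta_m\tau L_{m+1}/L=Bx_m\varepsilon_T2^{m-m_0}.$$

Hence $y\le Bx_m(\chi_{m+1}+C2^{-\mu m}+2\varepsilon_T2^{m-m_0})\le Cx_m$, which is at most $1/2$ if $m_*$ is large. Now (10) provides $I_m$ with

$$\chi_m\le\chi_{m+1}+C2^{-\mu m}+2\varepsilon_T2^{m-m_0}.$$

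Summing these inequalities gives $\chi_m\le\chi_{m_0}+C2^{-\mu m_*}+4\varepsilon_T$. This is at most one for a large fixed $m_*$ and all large $T$, which completes the induction and proves (11).

Now fix $m\ge m_*$, and write $\theta=\theta_m$ and $I_m=[a,b]$. As $T\to\infty$, we have $L_m\to\infty$ and $\tau L_m/L\le\varepsilon_T4^m2^{-m_0}\to0$. By (8) and (11),

$$\Phi_\theta[a,t]\ge1-\theta^\mu-C\theta^{2\mu}-o(1)$$

uniformly in $t\in[a,b]$. If $m$ is large enough in terms of $\eta$, we thus have $\theta<\eta$ and

$$b-a\to\infty,\qquad\min_{a\le t\le b}\Phi_\theta[a,t]\ge1-\eta,\qquad\max_{a\le t,t'\le b}|G_t-G_{t'}|\to0\ \text{ in probability}.\tag{12}$$

*Step 5: variables determined by both the past and the future.* For $a<t\le b$, put $\zeta_t=\exp(\mathrm i\theta(S_t-S_a-d_t))$, with the constant $d_t$ chosen so that $E\zeta_t=\Phi_\theta[a,t]$. Write $b-a=2^e$. For a dyadic block $I$ of $(a,b]$, let $\zeta_I$ be the average of $\zeta_t$ over $I$. If $I$ has halves $I^-$ and $I^+$, then

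$$\tfrac12\big(|\zeta_{I^-}|^2+|\zeta_{I^+}|^2\big)=|\zeta_I|^2+\tfrac14|\zeta_{I^-}-\zeta_{I^+}|^2 .$$

Take expectations, average over the blocks of one generation, and sum over the first $\lfloor e/2\rfloor$ generations. The sum telescopes, and $|\zeta_I|\le1$. So some block has halves $I^-=(z-q,z]$ and $I^+=(z,z+q]$ with

$$q\ge2^{e/2}\to\infty,\qquad E|\zeta_{I^-}-\zeta_{I^+}|^2\le4/\lfloor e/2\rfloor\to0 .$$

For fixed $v\ge0$ and large $T$, define

$$U_{v,T}=\zeta_{z+v}\,\overline{\zeta_{I^-}},\qquad U'_{v,T}=\frac1q\sum_{t=z+v+1}^{z+q}\exp\big(\mathrm i\theta(S'_{z+v}-S'_t-d_{z+v}+d_t)\big).$$

By (P1), $U_{v,T}$ is $\mathcal F_{\le z+v}$-measurable and $U'_{v,T}$ is $\mathcal F_{\ge z+v+k}$-measurable. Moreover, $U_{v,T}-U'_{v,T}\to0$ in probability. Indeed, we pass from the first to the second by replacing $I^-$ with $I^+$, dropping $v$ of the $q$ terms, and replacing increments of $S$ with those of $S'$. The last change is negligible by (12).

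By A.3 and a diagonal argument, there is a further subsequence along which $(\epsilon_{z+v},U_{v,T})_{v\ge0}$ converges in finite-dimensional distributions to some $(X_v,U_v)_{v\ge0}$. We may also assume that $\exp(-\mathrm i\theta\nabla^kd_{z+v})$ converges to some $\gamma_v$ for each $v\ge k$.

Property (a) holds because $z$ lies in the window. Property (b) holds because $|U_{v,T}|=|\zeta_{I^-}|\le1$ and $E|\zeta_{I^-}|\ge1-\eta$. For $v\ge k$, (P1) gives

$$\prod_{l\text{ even}}U_{v-l,T}^{\binom kl}=e^{\mathrm i\theta(\epsilon_{z+v}-\nabla^kd_{z+v})}\prod_{l\text{ odd}}U_{v-l,T}^{\binom kl},$$

since both products contain $\overline{\zeta_{I^-}}$ to the power $2^{k-1}$. This identity passes to the limit and yields (d).

Finally, let $\varphi$ be continuous with values in $[0,1]$. Writing $\varphi=\int_0^1\mathbf 1\{\varphi>y\}\,dy$, we obtain

$$\operatorname{Cov}\big(\varphi(U_{v,T},\dots,U_{v+k-l,T}),\ \varphi(U'_{v,T},\dots,U'_{v+k-l,T})\big)\le\alpha_T(l).$$

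In the limit, $\operatorname{Var}\varphi(U_v,\dots,U_{v+k-l})\le\bar\alpha(l)$. The indicator of any Borel set is an $L^2$ limit of such functions, which proves (c). ∎

**Proof of Theorem 1.** (i) Put $k=r+1$, and suppose that the lower bound fails. Let $p_0<1/2$ solve $p_0(1-p_0)=\bar\alpha(k)$, and apply Proposition 1 with $\eta<1-2p_0$. By (c) with $l=k$ and Lemma 2, each $U_v$ has an atom $u_v$ of mass at least $1-2p_0$. By (b), $u_v\ne0$.

For large $d$, the expected number of $v\le d$ with $U_v=u_v$ exceeds $k$. Hence there are $v_0<\dots<v_k$ such that the event

$$B=\{U_{v_l}=u_{v_l}\ \text{for }0\le l\le k\}$$

has positive probability. Divisibility of a polynomial by $(1-y)^k$ imposes $k$ homogeneous linear conditions with integer coefficients. We can therefore find integers $b_0,\dots,b_k$, not all zero, such that

$$\sum_{l=0}^kb_l\,y^{v_k-v_l}=(1-y)^k\sum_{u=0}^{v_k-v_0-k}\nu_uy^u .$$

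The $\nu_u$ are not all zero, and they are integers because the divisor has leading coefficient $\pm1$.

Raise (d) at $v=v_k-u$ to the power $\nu_u$, and multiply over $u$. With $Z=\sum_u\nu_uX_{v_k-u}$, we find that on $B$ the variable $e^{\mathrm i\theta Z}$ is a constant multiple of $\prod_lU_{v_l}^{b_l}$. It is thus constant on $B$. So $Z$ lies in a countable set with positive probability and has an atom $y$. By (a), for every $\delta>0$ and along the subsequence,

$$\liminf_TP\Big(\Big|\sum_u\nu_u\epsilon_{z_T+v_k-u,T}-y\Big|<\delta\Big)\ge P(Z=y)>0 .$$

This contradicts A.4. The last assertion of (i) follows from $A(r^*+1)^{-\beta}<1/4$.

(ii) We give the construction for an arbitrary $r\ge0$ and an $r$-smooth kernel. Let $\xi_i$ be i.i.d. and symmetric, with $|\xi_i|\le1$. Put $\xi_{i,T}=\xi_i$ for $1\le i\le T-r$ and $\xi_{i,T}=0$ for all other integers $i$. Let $\epsilon_{i,T}=\nabla^r\xi_{i,T}$. Summation by parts gives

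$$\hat\Psi(x)=n^{-r-1}\sum_{i=1}^{T-r}\xi_iW_n\Big(\frac{i-Tx}{n}\Big),\qquad W_n(y)=n^r\sum_{l=0}^r(-1)^l\binom rlW\Big(y+\frac ln\Big).$$

Since $K$ is $r$-smooth, $|W_n|\le C$. At most $2n+r+1$ terms of the sum are nonzero. By Hoeffding's inequality, there is $C_0$ such that

$$P\big(|\hat\Psi(x)|>C_0n^{-r}a_T\big)\le T^{-r-5}$$

for all $x$ and all large $T$. Also, $\hat\Psi$ is Lipschitz with constant $C/h\le CT$. Restricting $x$ to a grid of mesh $T^{-r-2}$ therefore changes the supremum by at most $CT^{-r-1}$. A union bound and the Borel–Cantelli lemma give

$$\sup_{x\in[0,1]}|\hat\Psi(x)|=O_{a.s.}(n^{-r}a_T).\tag{13}$$

Now take $r=r^*$ and $\xi_i$ uniform on $[-1,1]$. The array is $r^*$-dependent, and $\alpha_T(l)\le1/4\le Al^{-\beta}$ for $l\le r^*$. So A.1 holds. For large $T$, the last observation with a nonzero coefficient in A.4 contributes a uniform variable that is independent of the rest of the sum. Hence A.4 holds. ∎

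**Proof of Theorem 2.** (iii) Condition (3) can be written as

$$y(r+1)^\beta\max_{1\le l\le r}\Big(\frac l{r+1}\Big)^\beta\Big(1-\frac l{r+1}\Big)\le A .$$

The maximum is at most $\max_{0\le x\le1}x^\beta(1-x)=\beta^\beta/(1+\beta)^{1+\beta}$, and it converges to this value as $r\to\infty$. Thus $r(y)$ is finite, and $r(y)\sim(1+1/\beta)((1+\beta)A/y)^{1/\beta}$ as $y\to0$.

(i) Put $k=r_1+1$. By the maximality of $r_1$, there is $1\le l\le k$ with $Al^{-\beta}<p(1-p)(1-l/(k+1))$. Let $w=k-l+1$ and $p_1=pw/(k+1)<p$. Then

$$\bar\alpha(l)<p_1(1-p)\le p_1(1-p_1).$$

So the smaller root $p_0$ of $p_0(1-p_0)=\bar\alpha(l)$ satisfies $p_0<p_1<1/3$. Choose $p_2$ with $(k+1)p_0/w<p_2<p$. Suppose that the lower bound fails, and apply Proposition 1 with $\eta<\min\{1/2,(p-p_2)/\bar C\}$.

By (c) and Lemma 2, each vector $(U_v,\dots,U_{v+w-1})$ has an atom of mass at least $1-p_0>1/2$. Hence each $U_v$ has a unique atom $u_v$ of mass above $1/2$, and $u_v\neq0$ by (b). The atom of the vector must be $(u_v,\dots,u_{v+w-1})$. Thus the random set $\mathcal Z=\{v\ge0:U_v\ne u_v\}$ meets any given block of $w$ consecutive nonnegative integers with probability at most $p_0$.

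Consider a nonempty finite set of integers whose successive elements differ by $g_1,g_2,\dots$. The number of blocks of $w$ consecutive integers that meet it is $w+\sum_i\min\{w,g_i\}$. Divided by $w$, this number is nonincreasing in $w$. Apply this to $\mathcal Z\cap[0,d]$ with block lengths $w$ and $k+1$, and take expectations:

$$\sum_{v=k}^dP\big(\mathcal Z\cap[v-k,v]\neq\emptyset\big)\le\frac{k+1}{w}\big((d+1)p_0+w\big).$$

Taking $d$ large, we find $v\ge k$ with $P(\mathcal Z\cap[v-k,v]\ne\emptyset)\le p_2$. By (d), $e^{\mathrm i\theta X_v}$ equals a constant with probability at least $1-p_2$.

The map $x\mapsto e^{\mathrm i\theta x}$ is injective on $(-1/\theta,1/\theta)$. By A.3 and Fatou's lemma, $P(|X_v|\ge1/\theta)\le\bar C\eta$. So $X_v$ has an atom of mass at least $1-p_2-\bar C\eta>1-p$. By (a), this contradicts A.5.

(ii) Use the construction leading to (13) with $r=r_2$. Let $\xi_i$ equal zero with probability $(1-p)^{1/(r+1)}$ and be uniform on $[-1,1]$ otherwise. For $i/T\in J$ and large $T$, the law of $\epsilon_{i,T}$ does not depend on $i$ or $T$. Its only atom is at zero and has mass $1-p$. So A.5 holds.

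We have $\alpha_T(l)=0$ for $l>r$. For $l\le r$, the observations up to time $t$ and those from time $t+l$ on share at most $r+1-l$ of the $\xi_i$. They are conditionally independent given these shared variables, which all vanish outside an event of probability at most

$$1-(1-p)^{1-l/(r+1)}\le\frac p{1-p}\Big(1-\frac l{r+1}\Big)\le Al^{-\beta}.$$

The covariance of a past event and a future event is thus the covariance of their conditional probabilities. These take values in $[0,1]$ and are constant outside that event, so each has variance at most $Al^{-\beta}$. The Cauchy–Schwarz inequality gives A.1. ∎

**Proof of Theorem 3.** Let $\hat\Psi_j$ denote (1) with exponent $j$, and let $s_j(x)$ be the same expression with every $\epsilon_{i,T}$ replaced by one. Uniformly on $J$, $s_j(x)\to\int y^jK(y)\,dy$. The limits are positive for $j=0,2$ and zero for $j=1$.

(i) At a design point $x\in J$, symmetry gives $s_1(x)=0$ for large $T$. There, $\hat g(x)-g(x)$ equals $\hat\Psi_0(x)/s_0(x)$ if $g=0$. It equals $\hat\Psi_0(x)/s_0(x)+h^2s_2(x)/s_0(x)$ if $g(x)=x^2$. The first case and Theorem 1(i) give $n^{-r}a_T=O(\rho_T)$. Subtracting the two cases gives $h^2=O(\rho_T)$. The claim follows from

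$$\rho_T^*=(h^2)^{(2r+1)/(2r+5)}\,(n^{-r}a_T)^{4/(2r+5)} .$$

(ii) The matrix with rows $(s_0,s_1)$ and $(s_1,s_2)$ has a uniformly bounded inverse on $J$ for large $T$. Hence the local linear weights have a bounded absolute sum. They also reproduce linear functions and vanish for $|t/T-x|>h$. By Taylor's theorem,

$$|\hat g(x)-g(x)|\le C\|g''\|_\infty h^2+C\big(|\hat\Psi_0(x)|+|\hat\Psi_1(x)|\big),\qquad x\in J.$$

The chosen bandwidth satisfies A.2 and $h^2=n^{-r}a_T=\rho_T^*$. Applying (13) with $j=0$ and $j=1$ completes the proof. ∎

## Appendix B: Auxiliary Results

The first lemma shows that translates of the kernel along the grid reproduce polynomials exactly. It allows any number of the moments of $W$ to vanish.

**Lemma 1.** *Let $K$ be as in A.2, and let $r\ge0$. For all large $n$ and $0\le l\le r$, there are real numbers $\lambda_l(u)$, indexed by the integers $|u|\le3n$, such that $|\lambda_l(u)|\le C$ and*

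$$\frac1n\sum_{|u|\le3n}\lambda_l(u)W\Big(\frac{i-u}{n}\Big)=\Big(\frac in\Big)^l\qquad\text{for all integers }|i|\le2n .$$

**Proof.** The function $F(z)=\int W(y)e^{-zy}\,dy$ is entire and not identically zero. Choose $\varrho\in[1,2]$ such that $F$ has no zero on the circle $|z|=\varrho$. The Riemann sums $F_n(z)=n^{-1}\sum_{v\in\mathbb Z}W(v/n)e^{-zv/n}$ converge to $F$ uniformly on this circle, so $|F_n|\ge1/C$ there for large $n$. Define

$$\lambda_l(u)=\operatorname{Re}\frac{l!}{2\pi\mathrm i}\oint_{|z|=\varrho}\frac{e^{zu/n}}{F_n(z)\,z^{l+1}}\,dz .$$

These numbers are bounded for $|u|\le3n$. If $|i|\le2n$, every $u$ with $W((i-u)/n)\ne0$ satisfies $|u|\le3n$, and hence

$$n^{-1}\sum_{|u|\le3n}e^{zu/n}W((i-u)/n)=e^{zi/n}F_n(z).$$

Cauchy's formula for the $l$th derivative of $z\mapsto e^{zi/n}$ at zero gives the result. ∎

The second lemma turns a bound on the variances of indicators into an atom.

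**Lemma 2.** *Let $0\le p_0<1/2$. Let $Z$ be a random vector such that $P(B)(1-P(B))\le p_0(1-p_0)$ for every $B\in\sigma(Z)$. Then $Z$ has an atom of mass at least $1-2p_0$. If $p_0<1/3$, this atom has mass at least $1-p_0$.*

**Proof.** After applying a Borel isomorphism, we may assume that $Z$ is real. By hypothesis, no event in $\sigma(Z)$ has probability in $(p_0,1-p_0)$. A median $y$ therefore satisfies $P(Z\le y)\ge1-p_0$ and $P(Z<y)\le p_0$, so $P(Z=y)\ge1-2p_0$. If $p_0<1/3$, this probability exceeds $p_0$ and must then be at least $1-p_0$. ∎
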